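\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[boxruled]{algorithm2e}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand{\Mr}{\mathcal{M}_r}
\newcommand{\AO}{\mathcal{A}_\Omega}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\begin{trivlist}\item[]{\emph{Proof.}}}
               {\hfill$\Box$\end{trivlist}}

\begin{document}
\title{On a Short Proof of Linear Convergence of the\\
Alternating Projection Method for Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Recovering a matrix of low rank from some of its entries has been an active subject since
[Cand\`es and Recht, 2009\cite{CR09}]. Let $M\in\mathbb{R}^{m\times n}$ have rank $r\ge1$, and suppose
that $M_{ij}$ is known for $(i,j)$ in an index set $\Omega$. When $r$ is given, one looks for a common point of
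$$
\Mr=\{X \mid \operatorname{rank}(X)=r\}
\quad\hbox{and}\quad
\AO=\{X\mid X_{ij}=M_{ij}\hbox{ for all }(i,j)\in\Omega\}.
$$
The Alternating Projection (AP) Algorithm projects onto these two sets in turn. The main theorem of
[Lai and Varghese, 2017\cite{LV17}], Theorem~2 there, says that it converges to $M$ locally at a linear rate
whenever the tangent spaces satisfy
\begin{equation}\label{hyp}
T_{\AO}(M)\cap T_{\Mr}(M)=\{0\}.
\end{equation}

Two approaches to such results are common. One is to linearize the truncated singular value
decomposition (SVD). The proof in \cite{LV17} takes its derivative from
[Feppon and Lermusiaux, 2018\cite{FL18}]. An earlier local analysis of the iteration is
[Chunikhina, Raich and Nguyen, 2014\cite{CRN14}]. It is developed in
[Vu, Chunikhina and Raich, 2022\cite{VCR22}], where the asymptotic rate and a radius of convergence are
derived from the perturbation expansion in \cite{VCR21}. See [Huang, 2026\cite{H26}] for a recent form of that
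expansion, and [Lewis and Malick, 2008\cite{LM08}] and [Andersson and Carlsson, 2013\cite{AC13}] for general
manifolds. The other approach combines regularity of each set with an error bound for their intersection. See
[Hesse and Luke, 2013\cite{HL13}] for this theory, and [Luke, 2013\cite{L13}] and
[Barber and Ha, 2018\cite{BH18}] for the regularity of the rank constraint.

The purpose of this paper is to prove the theorem of Lai and Varghese with neither a linearization nor an error
bound. We apply the Eckart--Young theorem twice and add the two inequalities. The hypothesis (\ref{hyp}) is then
used only as a statement about two linear subspaces. The radius and the rate come out explicitly.

The device of stretching two normal vectors and adding the resulting inequalities is classical. It underlies the
Lipschitz estimate for nearest points in Theorem~4.8 of [Federer, 1959\cite{F59}]; see \cite{BH18} for its
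version for matrices. The step which shortens the convergence proof is the choice of the two points. We compare an
iterate $X$ with $M+W$, where $W$ is the normal component of $X-M$, instead of comparing it with $M$.

In \S2 we state the algorithm and prove the theorem. We then recover the sharper rate of \cite{VCR22} from the
same lemmas. In \S3 we compare the argument with the earlier ones.

\section{The Alternating Projection Algorithm and Its Convergence}
Throughout, $\ip{A}{B}=\operatorname{Trace}(A^\top B)$, the norm $\norm{\cdot}$ is the Frobenius norm, and $P_S$ is
the nearest point projection onto a set $S$. Singular values are listed in decreasing order and continued by
zeros. We write
$$
\sigma=\sigma_r(M)>0,\qquad T=T_{\Mr}(M),\qquad L=T_{\AO}(M).
$$
Thus $T$ is the linear space spanned by the velocities at $M$ of smooth curves in $\Mr$, the space $L$ consists of
the matrices which vanish on $\Omega$, and $\AO=M+L$.

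\begin{algorithm}[ht]
\caption{The AP Algorithm}\label{alg1}
\KwData{the rank $r$, the entries of $M$ on $\Omega$, an initial matrix $X_0$}
\For{$k=0,1,2,\dots$}{
\textbf{Step 1:} $Y_k=P_{\Mr}(X_k)$\\
\textbf{Step 2:} $X_{k+1}=P_{\AO}(Y_k)$
}
\end{algorithm}

In terms of errors, Step 2 reads
\begin{equation}\label{step2}
X_{k+1}-M=P_L(Y_k-M).
\end{equation}
We quote only the two textbook facts which are needed to make sense of Step 1.
\begin{itemize}
\item (Eckart--Young \cite{EY36}) The sum of the first $r$ terms of any SVD of $X$ is a nearest matrix to $X$ of
rank at most $r$. It is the only one if $\sigma_r(X)>\sigma_{r+1}(X)$.
\item (Weyl \cite{W12}) $|\sigma_i(X)-\sigma_i(M)|\le\norm{X-M}$ for all $i$.
\end{itemize}
If $\norm{X-M}<\sigma/2$, then $\sigma_r(X)>\sigma/2>\sigma_{r+1}(X)$. Hence $Y=P_{\Mr}(X)$ is uniquely defined,
is the truncated SVD of $X$, and satisfies $\sigma_r(Y)>\sigma/2$.

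\subsection{Linear Convergence of Algorithm~\ref{alg1}}
Let us call a matrix $N$ \emph{normal at} $A$ if $A^\top N=0$ and $NA^\top=0$. There are two examples to keep in
mind. If $Y$ is a truncated SVD of $X$, then $X-Y$ is normal at $Y$, by the orthogonality of singular vectors.
Also, every $W\perp T$ is normal at $M$. Indeed, for any square matrices $G$ and $H$ of the appropriate sizes, the
curves $(I+tG)M$ and $M(I+tH)$ lie in $\Mr$ for small $t$. So $\ip{WM^\top}{G}=\ip{W}{GM}=0$ and
$\ip{M^\top W}{H}=\ip{W}{MH}=0$.

The first lemma is a known form of Federer's inequality (cf. \cite{F59}, \cite{BH18}).

\begin{lemma}\label{lem1}
Let $A,B\in\Mr$, and let $N$ be normal at $A$ with $\norm{N}\le\sigma_r(A)$. Then
$$
2\ip{N}{B-A}\le\norm{B-A}^2.
$$
\end{lemma}
\begin{proof}
The column spaces of $A$ and $N$ are orthogonal, as are their row spaces, and no singular value of $N$ exceeds
$\sigma_r(A)$. So the $r$ nonzero terms of an SVD of $A$, followed by those of $N$, form an SVD of $A+N$.
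By the Eckart--Young theorem, $\norm{N}^2\le\norm{A+N-B}^2$. Now expand the right side.
\end{proof}

Next we bound the error after Step 1 by the tangential part of the error before it.

\begin{lemma}\label{lem2}
Let $0<\epsilon<1$ and $\norm{X-M}\le\epsilon\sigma/2$. Then $D=P_{\Mr}(X)-M$ and $Z=P_T(X-M)$ satisfy
\begin{equation}\label{key}
(1-\epsilon)\norm{D}^2\le\ip{Z}{D}.
\end{equation}
\end{lemma}
\begin{proof}
Let $Y=P_{\Mr}(X)$ and split the error in two ways:
$$
X-M=D+N=Z+W.
$$
Here $N=X-Y$ is normal at $Y$, and $W\perp T$ is normal at $M$. Both have norm at most $\norm{X-M}$, the first
because $Y$ is nearest to $X$ and the second because it is an orthogonal projection of $X-M$. Hence
$N/\epsilon$ and $W/\epsilon$ have norm at most $\sigma/2$, which is less than both $\sigma_r(Y)$ and
$\sigma_r(M)$. Lemma~\ref{lem1}, applied with $(A,B)=(Y,M)$ and with $(A,B)=(M,Y)$, gives
$$
-2\ip{N}{D}\le\epsilon\norm{D}^2
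\qquad\hbox{and}\qquad
2\ip{W}{D}\le\epsilon\norm{D}^2.
$$
Add these and use $W-N=D-Z$.
\end{proof}

We can now prove the theorem. Its constants are expressed through
$$
\rho=\max\{\norm{P_L Z}\mid Z\in T,\ \norm{Z}=1\}.
$$

\begin{theorem}[Lai and Varghese, with explicit constants]\label{main}
Assume (\ref{hyp}). Then $\rho<1$. Fix $0<\epsilon<(1-\rho)/2$, so that
$$
q=\frac{1+\rho}{2(1-\epsilon)}<1.
$$
For every $X_0\in\mathbb{R}^{m\times n}$ with $\norm{X_0-M}\le\epsilon\sigma/2$, the iterates of
Algorithm~\ref{alg1} are uniquely defined and
\begin{equation}\label{rate}
\norm{X_k-M}\le q^k\norm{X_0-M}\quad\hbox{for all }k\ge0.
\end{equation}
\end{theorem}
\begin{proof}
By (\ref{hyp}), a unit vector $Z\in T$ is not in $L$, so $\norm{P_LZ}^2=1-\norm{Z-P_LZ}^2<1$. The unit sphere of
$T$ is compact, and hence $\rho<1$.

Suppose that $\norm{X_k-M}\le\epsilon\sigma/2$, and put $D=Y_k-M$ and $Z=P_T(X_k-M)$. Completing the square in
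(\ref{key}) gives $\norm{2(1-\epsilon)D-Z}\le\norm{Z}$. Therefore
$$
2(1-\epsilon)\norm{P_LD}\le\norm{P_LZ}+\norm{Z}\le(1+\rho)\norm{X_k-M}.
$$
By (\ref{step2}), this says $\norm{X_{k+1}-M}\le q\norm{X_k-M}$. In particular $X_{k+1}$ stays in the same ball,
and (\ref{rate}) follows by induction.
\end{proof}

The conclusion is written in \cite{LV17} as $\norm{X_k-M}<c^k\norm{X_0-M}$. This follows from (\ref{rate}) for any
$c\in(q,1)$, except when $k=0$ or $X_0=M$, where the two sides are equal.

\subsection{The Asymptotic Rate of Algorithm~\ref{alg1}}
Theorem~\ref{main} allows any initial matrix near $M$. From $k=1$ on, the iterates lie in $\AO$, and there the two
lemmas give a better factor.

\begin{corollary}\label{cor}
Suppose that $X_k\in\AO$ and $\epsilon_k=2\norm{X_k-M}/\sigma<1$. Then
$$
\norm{X_{k+1}-M}\le\Big(\frac{\rho}{1-\epsilon_k}\Big)^2\norm{X_k-M}.
$$
Consequently, under (\ref{hyp}), Algorithm~\ref{alg1} converges linearly to $M$ from every $X_0\in\AO$ with
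$\norm{X_0-M}<(1-\rho)\sigma/2$, with asymptotic factor at most $\rho^2$.
\end{corollary}
\begin{proof}
Put $E=X_k-M$, $Z=P_TE$, $D=Y_k-M$ and $a=\rho/(1-\epsilon_k)$. We may assume $E\ne0$. Since $E\in L$,
$$
\norm{Z}^2=\ip{Z}{E}=\ip{P_LZ}{E}\le\rho\norm{Z}\norm{E}.
$$
So $\norm{Z}\le\rho\norm{E}$, and Lemma~\ref{lem2} gives $\norm{D}\le a\norm{E}$.

Let $R=D-P_TD$. If $R\neq0$, Lemma~\ref{lem1} with $(A,B)=(M,Y_k)$ and $N=\sigma R/\norm{R}$ gives
$2\sigma\norm{R}\le\norm{D}^2$. Thus $\norm{R}\le\epsilon_ka\norm{D}/4$ in all cases, and
$$
\norm{X_{k+1}-M}=\norm{P_LD}\le\rho\norm{D}+\norm{R}\le(\rho+\epsilon_ka)\norm{D}=a\norm{D}\le a^2\norm{E}.
$$
Finally, if $\epsilon_0<1-\rho$, then by induction the factor at every step is at most
$\rho^2/(1-\epsilon_0)^2<1$. Hence $\epsilon_k\to0$ and the factors tend to $\rho^2$.
\end{proof}

The factor $\rho^2$ is the rate $1-\lambda_{\min}(H)$ of Theorem~1 in \cite{VCR22}. The radius obtained there is a
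universal constant times $(1-\rho^2)\sigma$, which has the same order as the one above.

\section{Remarks on Earlier Proofs}
The proofs in \cite{LV17} and \cite{VCR22} rest on the expansion
$$
P_{\Mr}(M+E)=M+P_TE+o(\norm{E}),
$$
which holds the main difficulty and is imported in both papers. It is established through the geometry of
submanifolds (Theorem~25 in \cite{FL18}, Lemma~2.1 in \cite{LM08}) or by matrix perturbation estimates
(\cite{VCR21}, Lemma~3.1 in \cite{H26}). The proof in \S2.1 does not use or derive this expansion. It needs no
control of singular subspaces, no formula for $P_T$, and not even the fact that $\Mr$ is a submanifold. Its two
quoted facts are already used in \cite{LV17} to show that Step 1 is well defined.

In \cite{HL13}, the projection of $X$ is compared with that of the solution $M$. Once the regularity of the rank
constraint is known (cf. \cite{L13}), Theorem~23 there gives $\norm{Y-M}\le(1+\epsilon)\norm{X-M}$. This is not yet
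a contraction. One also needs an error bound for the intersection of the two sets, which has to be deduced from
(\ref{hyp}). Restricted strong convexity plays the same role in Theorem~3 of \cite{BH18}. In (\ref{key}) the
projection $P_T$ is already present, so this second stage disappears.

Neither lemma should be regarded as a new fact about the geometry of $\Mr$. Inequalities of both kinds follow from
the inner product condition in \cite{BH18} together with the concavity coefficient $1/(2\sigma_r)$ computed there.
That truncation removes a small normal perturbation is noted in Proposition~3.6 of \cite{L13} and in \S3.4 of
\cite{H26}. Theorem~3.2 of \cite{H26} also uses a comparison with a nearby point of exact recovery, there for CUR
approximation and by means of calculus.

Finally, we used nothing about $L$ except that it is a linear subspace. So Theorem~\ref{main} and
Corollary~\ref{cor} remain true, with the same proofs, when the known entries are replaced by arbitrary linear
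measurements of $M$.

\begin{thebibliography}{99}
\bibitem{AC13} F. Andersson and M. Carlsson, Alternating projections on nontangential manifolds,
Constr. Approx. 38 (2013), 489--525.

\bibitem{BH18} R. F. Barber and W. Ha, Gradient descent with nonconvex constraints: local concavity determines
convergence, Inf. Inference 7 (2018), 755--806; arXiv:1703.07755.

\bibitem{CR09} E. J. Cand\`es and B. Recht, Exact matrix completion via convex optimization,
Found. Comput. Math. 9 (2009), 717--772.

\bibitem{CRN14} E. Chunikhina, R. Raich and T. Nguyen, Performance analysis for matrix completion via iterative
hard-thresholded SVD, IEEE Workshop on Statistical Signal Processing, 2014.

\bibitem{EY36} C. Eckart and G. Young, The approximation of one matrix by another of lower rank,
Psychometrika 1 (1936), 211--218.

\bibitem{F59} H. Federer, Curvature measures, Trans. Amer. Math. Soc. 93 (1959), 418--491.

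\bibitem{FL18} F. Feppon and P. F. J. Lermusiaux, A geometric approach to dynamical model order reduction,
SIAM J. Matrix Anal. Appl. 39 (2018), 510--538. Theorem number as cited in \cite{LV17}.

\bibitem{HL13} R. Hesse and D. R. Luke, Nonconvex notions of regularity and convergence of fundamental algorithms
for feasibility problems, SIAM J. Optim. 23 (2013), 2397--2419. Numbering as in arXiv:1212.3349.

\bibitem{H26} L. Huang, Revisiting CUR perturbation analysis: a local tangent-space expansion,
arXiv:2605.13437, 2026.

\bibitem{LV17} M.-J. Lai and A. Varghese, On convergence of the alternating projection method for matrix completion
and sparse recovery problems, arXiv:1711.02151, 2017.

\bibitem{LM08} A. S. Lewis and J. Malick, Alternating projections on manifolds,
Math. Oper. Res. 33 (2008), 216--234.

\bibitem{L13} D. R. Luke, Prox-regularity of rank constraint sets and implications for algorithms,
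J. Math. Imaging Vision 47 (2013), 231--238; arXiv:1112.0526.

\bibitem{VCR21} T. Vu, E. Chunikhina and R. Raich, Perturbation expansions and error bounds for the truncated
singular value decomposition, Linear Algebra Appl. 627 (2021); arXiv:2009.07542.

\bibitem{VCR22} T. Vu, E. Chunikhina and R. Raich, On asymptotic linear convergence rate of iterative hard
thresholding for matrix completion, arXiv:2112.14733.

\bibitem{W12} H. Weyl, Das asymptotische Verteilungsgesetz der Eigenwerte linearer partieller
Differentialgleichungen, Math. Ann. 71 (1912), 441--479.
\end{thebibliography}

\end{document}
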